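# Minimax Theory for Clustering Many Gaussians without Mean Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for clustering a high-dimensional mixture of $k$ spherical Gaussians from polynomially many samples ask the means to be of order $\sqrt{\log k}$ apart, and below that separation the means cannot be estimated from so few samples. We show that clustering needs no separation at all when it is judged against an oracle that knows the mixture. For every equal-weight mixture and every fixed $\epsilon$, a procedure that is polynomial in $k$ and the dimension comes within $\epsilon$ of the Bayes misclassification rate. We also find the minimax excess risk when there are many components: it is $(\log n)^{-3/2}$, up to a power of $\log\log n$. If few features are relevant, the required sample size depends on the ambient dimension only through its logarithm.

## 1 Introduction

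Most theory for clustering a Gaussian mixture treats components so far apart that nearly every label can be recovered. Azizyan, Singh and Wasserman (2013) let the components overlap, and compared a learned clustering with that of an oracle who knows the distribution. For two spherical components of equal weight, they showed that screening features by their variance and then applying a spectral method competes with the oracle. They left mixtures of $k$ components as an open problem.

As an example, think of sorting cells into hundreds of types by gene expression. Some types are distinctive, some come in nearly identical pairs, and some blend into a continuum. Suppose that an oracle labels 90% of the cells correctly. Can a method that sees no labels reach 89%? The natural plan is to estimate the means and plug them in. But when the separation is $o(\sqrt{\log k})$, estimating the means takes a number of samples superpolynomial in $k$ (Regev and Vijayaraghavan, 2017).

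We show that the answer is nevertheless yes. A mean is hard to locate only when many other means surround it, and in that case the oracle also rarely recognizes its observations.

Our contributions are as follows.

- We determine the minimax excess risk for equal-weight mixtures with many components and arbitrary means. It is $(\log n)^{-3/2+o(1)}$, which is the cube of the rate for Gaussian deconvolution.
- We give a procedure that attains any fixed excess risk on every such mixture in time polynomial in $k$ and the dimension $d$. With $s$ relevant features it uses $\mathrm{poly}(k)\,s^2\log d$ samples.
- We extend the procedure to unknown, unequal weights. Some separation is then necessary, and any positive constant is enough.

**Related Work.** For two components, Verzelen and Arias-Castro (2017) study detection and feature selection. Azizyan et al. (2015) and Cai, Ma and Zhang (2019) bound the excess risk used here. For more components, the optimal error exponent is known when the separation diverges; see Löffler, Zhang and Zhou (2021).

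Methods that estimate the parameters at arbitrary separation need a sample size exponential in $k$ (Moitra and Valiant, 2010; Doss et al., 2023). Polynomial time was reached at separation about $k^{1/4}$ by Vempala and Wang (2004), and at $(\log k)^{1/2+c}$ by Li and Liu (2022). Diakonikolas and Kane (2024) reach $C\sqrt{\log k}$ when all pairwise distances are comparable. Qiao et al. (2022) go below $\sqrt{\log k}$ in dimension $O(\log k/\log\log k)$.

Other tasks are known to be possible without separation. Saha and Guntuboyina (2020) estimate the posterior mean, and Do and Dao (2026) estimate the density in polynomial time. Neither result gives a clustering, since mixtures with the same density can have different Bayes partitions (Section 3.2). In fixed dimension, the mixing distribution can be estimated in Wasserstein distance at the rate $(\log n)^{-1/2}$ (Dedecker and Michel, 2013). We know of no earlier excess risk bound in high dimension, efficient or not, that is polynomial in $k$ at bounded separation.

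Several of our tools are borrowed. The compression of moment tensors is due to Li and Liu (2022) and Diakonikolas and Kane (2024). Noise splitting, localization by a nearest list point (Lemma 2) and a polynomial-time coarse cover of the means all appear in Do and Dao (2026). Reweighting by squared random linear forms comes from Barak, Kelner and Steurer (2015). Testing a candidate mean with a band-limited function is close to Qiao et al. (2022). The neighborhoods in Section 5.2 are modeled on the entropic barrier of Bubeck and Eldan (2015) and on the cap coverings of Bárány and Larman (1988).

## 2 Problem Setup

We observe $X_1,\dots,X_n\in\mathbb R^d$, drawn i.i.d. from the distribution $P_\theta$ with density
$$p_\theta=\sum_{j=1}^k w_j\phi_{\mu_j},$$
where $\phi_\mu$ is the density of $\mathcal N(\mu,I)$ and $k,d\ge2$. The common variance is known and has been scaled to one. A feature is *relevant* if the means do not all agree on it. We use two classes, both with at most $s$ relevant features:
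$$\Theta_{k,s}=\{\theta: w_j=1/k\text{ for all }j\},$$
$$\Theta_{k,s,K,\lambda}=\{\theta: w_j\ge 1/K,\ \|\mu_i-\mu_j\|\ge\lambda\text{ for all }i\ne j\}.$$
In the first class the means may coincide or be arbitrarily far apart.

The accuracy of a clustering $F:\mathbb R^d\to\{1,\dots,k\}$, and that of the oracle, are
$$A_\theta(F)=\max_\pi\sum_j w_{\pi(j)}\int_{\{F=j\}}\phi_{\mu_{\pi(j)}},\qquad A_\theta^*=\int\max_j w_j\phi_{\mu_j},$$
where $\pi$ ranges over permutations. Our loss is the excess risk $\mathcal E_\theta(F)=A^*_\theta-A_\theta(F)$, and the minimax risk is
$$R_n=\inf_{\widehat F_n}\sup_{\theta\in\Theta_{k,s}}\mathbb E_\theta\,\mathcal E_\theta(\widehat F_n).$$
Azizyan et al. (2013) use the probability of disagreeing with the oracle. Their lower bound shows that this cannot tend to zero uniformly without separation. The excess risk counts each disagreement only by what it costs.

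The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Running time counts arithmetic operations, Gaussian draws and eigendecompositions. We often use the bound $\mathrm{TV}(\phi_\mu,\phi_{\mu'})\le\|\mu-\mu'\|$.

## 3 Minimax Bounds

### 3.1 Arbitrary means

Our first estimator has three steps. It screens the features by variance and projects onto $k$ principal directions. It then fits an equal-weight mixture by minimum distance. Finally, it takes the nearest-mean cells of the fitted mixture and merges those whose centers the data cannot tell apart. Section 5.2 gives the merging rule.

**Theorem 1 (Upper bound).** *If $n\ge(ks\log d)^C$, this estimator satisfies*
$$\sup_{\theta\in\Theta_{k,s}}\mathbb E_\theta\,\mathcal E_\theta(\widehat F_n)\le C\,\frac{(\log\log n)^8}{(\log n)^{3/2}}.$$

**Theorem 2 (Lower bound).** *If $n,s\ge2$ and $k\ge2\log(40n)$, then $R_n\ge c\,(\log n)^{-3/2}$.*

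Ignoring iterated logarithms, we therefore have
$$R_n\approx(\log n)^{-3/2}\qquad\text{when } k\ge 2\log(40n)\ \text{ and }\ ks\log d\le n^{c}.$$
Equivalently, excess risk $\epsilon$ costs $\mathrm{poly}(k,s,\log d)+\exp(\epsilon^{-2/3+o(1)})$ samples, and the exponent $2/3$ cannot be improved.

The rate can be read as follows. Deconvolution locates a mean to within about $\delta=(\log n)^{-1/2}$. Much finer resolution is possible unless about $1/\delta$ means share a unit ball, and there the oracle is right with probability only about $\delta$. Misplacing such means loses a fraction $\delta^2$ of that probability. The main work is to prove this second-order bound for every configuration in every dimension.

### 3.2 Clustering in polynomial time

The minimum distance step above is an exhaustive search. Our second estimator uses the same screening and projection, but never fits the whole mixture. It generates candidate centers by repeatedly halving the distance to a mean. It keeps those that pass a test, and assigns each observation to the most likely survivor. Section 5.3 gives the details.

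**Theorem 3 (Upper bound, equal weights).** *Let $0<\epsilon\le1/10$ and*
$$n\ge k^C s^2\log d\cdot\exp\{C\epsilon^{-2}\log^3(1/\epsilon)\}.$$
*There is an estimator, computable in time polynomial in $n$ and $d$, with $\mathbb E_\theta\mathcal E_\theta(\widehat F_n)\le\epsilon$ for all $\theta\in\Theta_{k,s}$.*

**Theorem 4 (Upper bound, unequal weights).** *The same conclusion holds for all $\theta\in\Theta_{k,s,K,\lambda}$ if*
$$n\ge (K/\epsilon)^C s^2\log d\cdot\exp\{C\lambda^{-2}\log^2(1/\epsilon)\}.$$

The degree of the polynomial in $k$ or $K$ depends on neither $\epsilon$ nor $\lambda$. By Theorem 2, a factor exponential in a power of $1/\epsilon$ is unavoidable in Theorem 3. Our power is not the optimal one, however: the efficient estimator has rate $(\log n)^{-1/2+o(1)}$.

Separation cannot be dropped from Theorem 4. Take weights $(\frac12,\frac14,\frac14)$, a unit vector $v$, and means $(v,-v,-v)$ or $(-v,v,v)$. The two mixtures have the same density. In the first, the oracle gives the heavy component the halfspace $\{2\langle x,v\rangle>-\log2\}$. In the second, it gives it $\{2\langle x,v\rangle<\log2\}$. These sets overlap without coinciding, so no partition has cells close to both.

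## 4 Proof of the Lower Bound

We use regular polygons whose rotation cannot be detected. The loss is not a distance, so we compare clusterings through the pairs of points that they separate.

*Proof of Theorem 2.* Let $p=\lceil2\log(40n)\rceil$ and $r=\sqrt p/e\ge1$. In the first two coordinates, take $\lfloor k/p\rfloor\ge k/(2p)$ circles of radius $r$, with centers at least $10r$ apart. On each circle put $p$ means at the angles $a+2\pi j/p$. Put any remaining means at a fixed point at least $10r$ from every center. Call this mixture $\theta_a$, let $F_a$ be its nearest-mean rule, and let $a$ be uniform on $[0,2\pi)$.

Let $M_m(a)$ be the $m$th moment tensor of one polygon about its center. It does not depend on $a$ when $m<p$, and its norm is at most $r^m$. Let $f_a$ be the uniform mixture of Gaussians on that polygon. The Hermite expansion gives
$$\int\frac{(f_a-f_0)^2}{\phi_0}=\sum_m\frac{\|M_m(a)-M_m(0)\|^2}{m!}\le4\sum_{m\ge p}\Big(\frac{er^2}{m}\Big)^m\le8e^{-p}.$$
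Hence $\mathrm{TV}(P^n_{\theta_a},P^n_{\theta_0})\le2ne^{-p/2}\le1/20$.

Around each center take the annulus with radii $r$ and $r+1$. Let $Q$ be uniform on the union of these annuli, and standard normal in the other coordinates. Define $\ell_a(F)=\min_\pi Q(\pi\circ F\ne F_a)$.

Draw $x$ from $Q$, and rotate it by the angle $\pi/p$ about its center to get $x'$, which also has law $Q$. For each $x$, the event $F_a(x)=F_a(x')$ has probability $1/2$ over $a$. For fixed $F$, the event $F(x)=F(x')$ does not involve $a$. So with probability $1/2$ exactly one of these events occurs. When that happens, every relabeling of $F$ differs from $F_a$ at $x$ or at $x'$. Thus $\mathbb E_a\ell_a(F)\ge1/4$, and for every estimator
$$\mathbb E_a\mathbb E_{\theta_a}\ell_a(\widehat F_n)\ge\mathbb E_a\mathbb E_{\theta_0}\ell_a(\widehat F_n)-\tfrac1{20}\ge\tfrac15 .$$

With $Q$-probability $9/10$, the angle between $x$ and its nearest mean is at most $0.9\pi/p$. That mean is then within planar distance $2$ of $x$. The squared distance to any other mean on the same circle is larger by at least
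$$2r^2\{\cos(0.9\pi/p)-\cos(1.1\pi/p)\}\ge c/p,$$
and all remaining means are at planar distance at least $7$. A disagreement at such a point therefore costs at least $c/(kp)$ per unit of area. The annuli have total area at least $rk/p$, so
$$\mathcal E_{\theta_a}(F)\ge c\,r p^{-2}\,\big(\ell_a(F)-\tfrac1{10}\big)_+ .$$
Averaging gives $R_n\ge c\,p^{-3/2}$. $\square$

## 5 Proofs of the Upper Bounds

Throughout, the weights are at least $1/K$, and $K=k$ when they are equal. Propositions 1 and 2 are proved in the appendix. Each call to a procedure uses fresh samples.

### 5.1 Common tools

**Proposition 1.** *Let $0<\eta<1/2$. From $CK^4s^2\eta^{-4}\log(d/\eta)$ samples one can compute, in polynomial time, a matrix $\Pi$ with at most $K$ orthonormal rows such that, with probability at least $1-\eta$,*
$$\|(I-\Pi^T\Pi)(\mu_i-\mu_j)\|\le\eta\quad\text{for all }i,j.$$
*On this event, the oracle accuracy for the mixture $\Pi X$ is at least $A^*_\theta-\eta$.*

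From now on the dimension is at most $K$. We fix a parameter $T\ge\max(2,\log K)$. A procedure has *cost* $e^{O(T)}$ if it uses that many samples and operations.

For $h\ge2$, call component $j$ *exposed* if
$$\sum_i w_ie^{-\|\mu_i-\mu_j\|^2}\le e^hw_j,$$
and *hidden* otherwise. The oracle gains little from hidden components.

**Lemma 1.** $\displaystyle\int\max_{j\text{ hidden}}w_j\phi_{\mu_j}\le2e^{-h/2}$.

*Proof.* Let $j$ be hidden, $x=\mu_j+g$ with $g$ standard normal, and $v_i=\mu_i-\mu_j$. Let $\bar v$ be the average of the $v_i$ with weights proportional to $w_ie^{-\|v_i\|^2}$. By Jensen's inequality,
$$\frac{p_\theta(x)}{w_j\phi_{\mu_j}(x)}=\sum_i\frac{w_i}{w_j}e^{-\|v_i\|^2}e^{\langle g,v_i\rangle+\|v_i\|^2/2}\ge e^{h+\langle g,\bar v\rangle+\|\bar v\|^2/2}\ge e^{h-\xi^2/2},$$
where $\xi\sim\mathcal N(0,1)$ is the coordinate of $g$ along $\bar v$. So $w_j\phi_{\mu_j}\le e^{-h/2}p_\theta$ outside a set of $\phi_{\mu_j}$-probability at most $e^{-h/2}$. Now integrate, and use $\sum_jw_j=1$. $\square$

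Write $\mathrm{nn}(y)$ for the point of a finite list $\mathcal C$ nearest to $y$.

**Lemma 2.** *For $g$ standard normal,*
$$\|\mathrm{nn}(\mu+\sigma g)-\mu\|\le\mathrm{dist}(\mu,\mathcal C)+2\sigma\xi,$$
*where $\xi\ge0$ and $\mathbb P(\xi>t)\le|\mathcal C|e^{-t^2/2}$.*

*Proof.* Let $y=\mathrm{nn}(\mu+\sigma g)$ and $y_0=\mathrm{nn}(\mu)$. Let $\xi$ be the largest value of $\langle g,y'-y_0\rangle_+/\|y'-y_0\|$ over $y'\in\mathcal C\setminus\{y_0\}$. Then
$$\|y-\mu\|^2-\|y_0-\mu\|^2\le2\sigma\langle g,y-y_0\rangle\le2\sigma\xi\,(\|y-\mu\|+\|y_0-\mu\|).\qquad\square$$

For $\rho\ge\sqrt{3T}$, a *$\rho$-cover* is a list of at most $e^{3T}$ points that has a point within $\rho$ of every mean. Given a $\rho$-cover and a center $z$, define
$$W(\mu)=\mathbb P\big(\|\mathrm{nn}(\mu+\sqrt2g)-z\|\le8\rho\big),$$
$$x_j=\mu_j-z,\qquad u_j=(1,x_j/\rho),\qquad a_j=w_jW(\mu_j).$$
By Lemma 2, the event defining $W$ holds if $\|\mu-z\|\le\rho$ and $\xi\le2\rho$. It also forces $\|\mu-z\|\le9\rho+3\xi$. Hence, for all $m\ge1$,
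$$W(\mu)\ge1-e^{-\rho^2}\ \text{ if }\|\mu-z\|\le\rho,\qquad\sum_ja_j\|u_j\|^m\le\big(C\sqrt{1+m/T}\big)^m.\tag{1}$$

Call $f$ *$\alpha$-admissible* if it is even, entire, real on the real line, and satisfies
$$|f(\zeta)|\le\exp\{\alpha T(1+|\mathrm{Im}\,\zeta|/\rho)\}.$$
We say *admissible* when $\alpha$ is an absolute constant.

**Proposition 2.** *Fix $\alpha\ge1$. Suppose that a $\rho$-cover, a center $z$ and an $\alpha$-admissible $f$ are given. Let $g_1,\dots,g_\ell$ be i.i.d. centered Gaussian vectors with covariance at most $\kappa^2I$, where $0\le\ell\le\alpha T$ and $1\le\kappa^\ell\le e^{\alpha T}$. Put*
$$\Gamma=\sum_ja_jf(\|x_j\|)\prod_{t=1}^\ell\langle g_t,u_j\rangle^2\;u_j .$$
*From the $g_t$ and the data one can compute $\widehat\Gamma$ with $\mathbb E\|\widehat\Gamma-\Gamma\|\le e^{-\alpha T}$. The cost is $e^{O(T)}$, with a constant depending only on $\alpha$.*

Increasing $\alpha$ weakens the hypotheses, so any accuracy $e^{-O(T)}$ is available at cost $e^{O(T)}$.

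Our test functions are built from $S(x)=\mathrm{sinc}^4(\sqrt{3/2}\,x)$, where $\mathrm{sinc}\,y=\sin y/y$. Both $|S(\zeta)|$ and $|\zeta^2S(\zeta)|$ are at most $e^{5|\mathrm{Im}\,\zeta|}$. We have $1-y^2/6\le\mathrm{sinc}\,y\le e^{-y^2/6}$ on $[0,\pi]$, and $|\mathrm{sinc}\,y|\le1/|y|$. It follows that, for real $x$,
$$1-x^2\le S(x)\le e^{-\min(x^2,1)},\qquad 0\le(1+x^2)S(x)\le\min(1,x^{-2}).\tag{2}$$

The envelope $V(x)=S(x/2\rho)^{\lceil8\rho^2\rceil}$ is admissible when $\rho^2=O(T)$. By (2), $V(x)\le e^{-2x^2}+e^{-8\rho^2}$. Also $2\|x_i\|^2\ge\|\mu_i-\mu_j\|^2-2\|x_j\|^2$. So if $j$ is exposed and $\|x_j\|\le\rho$, then
$$V(\|x_j\|)\ge e^{-3\|x_j\|^2},\qquad\sum_iw_iV(\|x_i\|)\le2e^{h+2\|x_j\|^2}w_j.\tag{3}$$

### 5.2 The minimax upper bound

The next result is the core of Theorem 1.

**Proposition 3.** *There is an absolute constant $C_1$ with the following property. Let $T\ge\max(C_1,\log k)$. Let $\theta,\theta'$ be equal-weight mixtures of $k$ components, in dimension at most $k$, with $\mathrm{TV}(P_\theta,P_{\theta'})\le e^{-C_1T}$. Then a clustering $F$ determined by $\theta'$ and $T$ alone satisfies*
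$$A_\theta(F)\ge A^*_{\theta'}-C\,T^{-3/2}\log^8T .$$

*Proof.* Let $\mathcal M$ and $\mathcal M'$ list the means of $\theta$ and $\theta'$. Set
$$h=4\log T,\quad\tau=h^5/T,\quad N=\lceil\sqrt T/h^{3/2}\rceil,\quad r=h^{-1/2},\quad\eta=e^{-h},\quad\rho=\sqrt{3T}.$$
We take $C_1$, and hence $T$, large. The plan is to surround each useful point of $\mathcal M'$ by a neighborhood that must contain a point of $\mathcal M$, and then to select disjoint neighborhoods.

**Step 1: detecting a mean of $\theta$.** The list $\mathcal M\cup\mathcal M'$ is a $\rho$-cover for both mixtures. Run the procedure of Proposition 2 under each of them, with the same $g_t$ and the same internal randomness. For large $C_1$, the two samples can be coupled to agree with probability at least $1/2$, independently of the $g_t$. So the two targets satisfy $\mathbb E\|\Gamma-\Gamma'\|\le4e^{-\alpha T}$.

If the $g_t$ have covariance $\Omega$, then $\mathbb E\prod_{t\le p}\langle g_t,u\rangle^2=(u^T\Omega u)^p$. Consider any center $b$ and any function
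$$\psi(\mu)=\sum_{p=0}^{p_0}f_p(\|\mu-b\|)\,(u^T\Omega u)^p,\qquad u=(1,(\mu-b)/\rho),$$
where the $f_p$ are admissible, $\Omega\succeq0$, $p_0\le T$ and $(1+\|\Omega\|)^{p_0}\le e^T$. For large $\alpha$, the sums of $W\psi$ over $\mathcal M$ and over $\mathcal M'$ differ by at most $e^{-T}$. Therefore
$$\sum_{\mu\in\mathcal M'}W(\mu)\psi(\mu)>e^{-T}\quad\Longrightarrow\quad\psi(\mu)>0\text{ for some }\mu\in\mathcal M.\tag{4}$$

**Step 2: isolated and crowded points.** For $z\in\mathcal M'$, let $\mathcal V_z$ be its nearest-mean cell, with ties broken by index. Let $m_z=\int_{\mathcal V_z}\phi_z$, so that $kA^*_{\theta'}=\sum_zm_z$. Discard $z$ if it is hidden in $\theta'$ or if $m_z<e^{-h}$. By Lemma 1, the discarded $m_z$ sum to at most $3kT^{-2}$.

Call a remaining point *isolated* if at most $N$ points of $\mathcal M'$ lie within distance $r$ of it, and *crowded* otherwise. For crowded $z$, Jensen's inequality over these neighbors gives
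$$kp_{\theta'}(z+g)\ge N\phi_z(z+g)\,e^{\langle g,\bar v\rangle-r^2/2}$$
for some $\bar v$ with $\|\bar v\|\le r$. For standard normal $g$, we have $\langle g,\bar v\rangle\ge-\sqrt2$ except with probability $e^{-h}$. When this holds, $\phi_z\le e^2kp_{\theta'}/N$. Since the cells are disjoint,
$$\sum_{z\text{ crowded}}m_z\le k(e^2/N+e^{-h})\le Ck/N.\tag{5}$$

**Step 3: neighborhoods.** For any point $\mu$, define
$$q_\mu(y)=\max_{z\in\mathcal M'}\log\frac{\phi_z(y)}{\phi_\mu(y)},\qquad\nu_\mu\propto\phi_\mu\,e^{-q_\mu/\tau}.$$
The function $q_\mu$ is a maximum of affine functions, so the probability density $\nu_\mu$ is log-concave. Each difference $q_\mu-q_{\mu'}=\log(\phi_{\mu'}/\phi_\mu)$ is affine. Put
$$D_z(\mu)=\tau^{-1}\|q_\mu-q_z\|_{L^2(\nu_z)}.$$

We use Borell's (1974) lemma in the following form. There is an absolute constant $C_B$ such that, for every log-concave probability measure and every nonzero affine function $\xi$,
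$$\mathbb E\exp\{|\xi|/(C_B\,\mathbb E|\xi|)\}\le2.\tag{6}$$
In particular, the $L^1$, $L^2$ and $L^4$ norms of $\xi$ agree up to absolute constants.

Let $c_0=1/(4C_B)$ and suppose that $D_z(\mu)\le c_0$. The ratio $\nu_\mu/\nu_z$ is proportional to $e^{-\xi}$, where $\xi=(1+1/\tau)(q_\mu-q_z)$. By (6), $\mathbb E_{\nu_z}e^{2|\xi|}\le2$. Hence $\mathbb E_{\nu_z}(\nu_\mu/\nu_z)^2\le4$ and $\mathbb E_{\nu_\mu}(\nu_z/\nu_\mu)^2\le2$. The Cauchy–Schwarz inequality and the comparison of $L^4$ with $L^2$ now give
$$D_z(\mu)\le c_0\quad\Longrightarrow\quad c\|\xi'\|_{L^2(\nu_z)}\le\|\xi'\|_{L^2(\nu_\mu)}\le C\|\xi'\|_{L^2(\nu_z)}\ \text{ for all affine }\xi'.\tag{7}$$

For a remaining point $z$, the function $q_z$ is nonnegative and vanishes on $\mathcal V_z$. The normalizing constant of $\nu_z$ thus lies in $[e^{-h},1]$, and
$$\phi_z1_{\mathcal V_z}\le\nu_z\le e^h\phi_ze^{-q_z/\tau}.\tag{8}$$

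For crowded $z$, let $U_z=\{\mu:D_z(\mu)<c_0\}$. For isolated $z$, let $U_z$ be the open ball of radius $\eta$ about $z$. On this ball, (8) gives $D_z\le2e^{h/2}\eta/\tau<c_0$ as well. The next two steps show that every $U_z$ meets $\mathcal M$.

**Step 4: isolated points.** Let $r_1,r_2,\dots$ be those distances from $z$ to points of $\mathcal M'$ that lie in $[\eta,r]$. There are at most $N$ of them. Take
$$f(x)=(1-x^2/\eta^2)\prod_i(1-x^2/r_i^2)^2\,S(x/r)^\ell\,V(x).$$
This function equals $1$ at zero, is nonnegative on $[0,\eta]$, is nonpositive beyond $\eta$, and vanishes at each $r_i$. For $x\ge r$, (2) gives
$$|f(x)|\le e^{(4N+2)h-(\ell-2N-1)}V(x)\le e^{-2h}V(x)$$
for a suitable $\ell=O(Nh)$. The function is admissible because $Nh=O(T)$ and $\ell/r=O(\sqrt T)$.

With center $z$, (1) and (3) show that the sum of $W(\mu)f(\|\mu-z\|)$ over $\mathcal M'$ is at least $1/2-2e^{-h}$. By (4), $U_z$ meets $\mathcal M$.

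**Step 5: crowded points.** Let $b$ and $\Sigma$ be the mean and covariance of $\nu_z$. Apply (8) and Jensen's inequality to $e^{q_z/\tau}$ and to $e^{\langle y-z,b-z\rangle}$. This gives
$$\mathbb E_{\nu_z}q_z\le\tau h,\qquad\|b-z\|^2\le2h.$$
Also $\|\Sigma\|\le e^h$, again by (8). Write $D=D_z$ and
$$t(\mu)=\frac{\mathbb E_{\nu_z}(q_\mu-q_z)}{\tau}=\frac{\|\mu-b\|^2-\|z-b\|^2}{2\tau},\qquad Q(\mu)=\frac{(\mu-z)^T\Sigma(\mu-z)}{\tau^2},$$
so that $D^2=t^2+Q$. For $\mu\in\mathcal M'$ we have $q_\mu\ge0$. Therefore $t\ge-h$ and $\mathbb E_{\nu_z}|q_\mu-q_z|\le\tau(t+2h)$. By (6), it follows that $D\le C(t+2h)$ on $\mathcal M'$.

The bound $t\ge-h$ lets us work with a square root, which is the source of the second-order gain. Let
$$\omega=\pi\sqrt{1+t/h},\qquad B=\mathrm{sinc}^4(\omega-\pi)+\mathrm{sinc}^4(\omega+\pi).$$
Since $B$ is even in $\omega$, it is a real entire function of $t$. At $z$ it equals $1$. On $\mathcal M'$ the number $\omega$ is real, and $0\le B\le1$ because $\sum_{j\in\mathbb Z}\mathrm{sinc}^2(\omega-j\pi)=1$. Writing $v=\omega/2\pi$, we also have on $\mathcal M'$
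$$D\le M\max(1,v^2)\ \text{ with }M=Ch,\qquad B\le\tfrac12v^{-4}\ \text{ when }v\ge1 .$$

Now define
$$G=(1-D^2/M^2)B,\qquad\psi(\mu)=(1-D^2/c_0^2)\,B^2\,G^{2\ell}\,V(\|\mu-b\|).$$
This function is nonnegative on $U_z$ and nonpositive elsewhere. At a point of $\mathcal M'$ outside $U_z$, the preceding bounds give
$$|G|\le\max(1-c_0^2/M^2,\ 1/2),\qquad|1-D^2/c_0^2|\,B^2\le M^2/c_0^2.$$
So $|\psi|\le e^{-12h}V$ at such points, for a suitable $\ell=O(h^3)$. By (1) and (3) with center $b$,
$$\sum_{\mu\in\mathcal M'}W(\mu)\psi(\mu)\ge\tfrac12e^{-6h}-2e^{-7h}>e^{-T}.$$

It remains to check that $\psi$ has the form required in Step 1. We have $Q=u^T\Omega u$ with $\Omega\succeq0$ and $\|\Omega\|\le T^C$. Substituting $D^2=t^2+Q$ makes $\psi$ a polynomial in $Q$ of degree $2\ell+1=O(h^3)$, whose coefficients are functions of $\|\mu-b\|$.

Replace $\|\mu-b\|$ by a complex variable $\zeta$. Both $|B|$ and $|t^2B|$ are at most $Ch^2e^{4|\mathrm{Im}\,\omega|}$. Moreover, $\omega^2=\pi^2(\zeta^2-\gamma)/(2\tau h)$ for some $|\gamma|\le2h$, and $\sqrt{\zeta^2-\gamma}$ is within $\sqrt{|\gamma|}$ of $\zeta$ or of $-\zeta$. Since $\sqrt{\tau h}=h^3/\sqrt T$,
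$$\ell\,|\mathrm{Im}\,\omega|\le C\sqrt T\,(|\mathrm{Im}\,\zeta|+\sqrt h).$$
The coefficients are therefore admissible. By (4), $U_z$ meets $\mathcal M$.

**Step 6: merging cells.** Go through the isolated points first and then the crowded points. Select a point if its neighborhood is disjoint from those of the points already selected, and attach it to itself. Otherwise, attach it to a selected point whose neighborhood meets its own. Let $F$ merge the cells attached to each selected point, with discarded cells added arbitrarily. This rule depends only on $\theta'$ and $T$.

Match the cluster of each selected $z$ with a mean $\mu\in\mathcal M\cap U_z$. These means are distinct. Let $z'$ be attached to $z$. If $z'$ is isolated, then so is $z$. In that case $\|\mu-z'\|\le3\eta$, and $\int_{\mathcal V_{z'}}\phi_\mu\ge m_{z'}-3\eta$.

If $z'$ is crowded, pick $\mu^*\in U_z\cap U_{z'}$. By (7), the $L^2$ norms of affine functions under $\nu_z$, $\nu_{\mu^*}$ and $\nu_{z'}$ are comparable. Hence
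$$\xi=q_\mu-q_{z'}=(q_\mu-q_z)+(q_z-q_{\mu^*})+(q_{\mu^*}-q_{z'})$$
has norm at most $C\tau$ in $L^2(\nu_{z'})$. By (8) and (6),
$$m_{z'}-\int_{\mathcal V_{z'}}\phi_\mu=\int_{\mathcal V_{z'}}\phi_{z'}(1-e^{-\xi})\le C\tau h\,m_{z'}+\nu_{z'}(|\xi|>C\tau h)\le C\tau h\,m_{z'}+2e^{-h}.$$
Summing over $z'$ and using (5),
$$A^*_{\theta'}-A_\theta(F)\le CT^{-2}+C\tau h/N\le Ch^{15/2}T^{-3/2}.\qquad\square$$

*Proof of Theorem 1.* Apply Proposition 1 with $\eta=n^{-1/10}$, and let $\theta$ now denote the projected mixture. Draw $\lceil k\log(kn)\rceil$ samples. With probability at least $1-2/n$, every mean is within $\sqrt k+\sqrt{2\log(kn)}$ of one of them. Take a $1/n$-net of these balls. There are $e^{O(k^2\log n)}$ equal-weight mixtures with means in the net, and one of them is within $1/n$ of $P_\theta$ in total variation.

Given $J$ candidate densities and $n/2$ samples, the minimum distance estimate has total variation error at most three times that of the best candidate, plus $C\sqrt{\log(Jn)/n}$, with probability at least $1-1/n$ (Devroye and Lugosi, 2001, Chapter 6). We thus obtain $\theta'$ with $\mathrm{TV}(P_\theta,P_{\theta'})\le n^{-1/3}$.

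Set $T=(\log n)/(3C_1)$. By the assumption on $n$, this is at least $\max(C_1,\log k)$. Let $\widehat F_n$ be the clustering of Proposition 3, composed with $\Pi$. Then $A_\theta(\widehat F_n)\ge A^*_{\theta'}-CT^{-3/2}\log^8T$. Exchanging $\theta$ and $\theta'$ in that proposition gives $A^*_{\theta'}\ge A^*_\theta-CT^{-3/2}\log^8T$. The projection and the failure events add $O(n^{-1/10})$. $\square$

### 5.3 The polynomial-time upper bounds

The basic step takes a center within $r$ of a mean and, with a modest probability, halves the distance.

**Proposition 4.** *Let a $\rho$-cover and a center $z$ be given. Let $r\le\rho$ and $H\ge2$ satisfy $H\rho/r=O(T)$. Let $f_0$ be admissible and nonnegative, and put $b_i=a_if_0(\|x_i\|)$. At cost $e^{O(T)}$ one can compute a point $z'$ with the following property. If*
$$\|x_j\|\le r,\qquad b_j\ge e^{-O(T)},\qquad\sum_ib_i\le e^Hb_j,$$
*then with probability at least $e^{-CH}$,*
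$$\|z'-\mu_j\|\le\max\{\|\mu_i-\mu_j\|:\|\mu_i-\mu_j\|\le r/4\}+re^{-H}\le r/2 .$$

*Proof.* Let $v_i=x_i/(10r)$ and $\beta_i=(1+\|v_i\|^2)S(\|v_i\|)$. For independent standard normal vectors $\xi_1,\dots,\xi_\ell$, define
$$\Lambda_i=S(\|v_i\|)^\ell\prod_{t=1}^\ell\langle\xi_t,(1,v_i)\rangle^2 .$$
Let $\vartheta_i$ be the angle between $(1,v_i)$ and $(1,v_j)$. The Gaussian moment formulas give
$$\mathbb E\Lambda_j^2=(3\beta_j^2)^\ell,\qquad\mathbb E\Lambda_j^4=(105\beta_j^4)^\ell,\qquad\frac{\mathbb E\Lambda_i\Lambda_j}{\mathbb E\Lambda_j^2}=\Big\{\frac{\beta_i}{\beta_j}\Big(1-\frac23\sin^2\vartheta_i\Big)\Big\}^\ell.$$

Call $i$ *far* if $\|\mu_i-\mu_j\|>r/4$. Then $y=\|v_i-v_j\|>1/40$ and $\|v_i\|\le5y$, so
$$\sin^2\vartheta_i\ge\frac{y^2}{(1+\|v_i\|^2)(1+\|v_j\|^2)}\ge\frac{y^2}{1.01(1+25y^2)}\ge\frac1{1642}.$$
By (2), $\beta_j\ge1-10^{-4}$. The term in braces is therefore at most $\beta_ie^{-1/4000}$. Also by (2), $\beta_i\le1$ and $\beta_i\|\mu_i-\mu_j\|/r\le11$.

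Let $Z=\sum_{i\text{ far}}b_i\Lambda_i\|\mu_i-\mu_j\|/r$. For a suitable $\ell=O(H)$,
$$\mathbb E\Lambda_jZ\le11e^{H-\ell/4000}\,b_j\,\mathbb E\Lambda_j^2\le\tfrac18e^{-H}b_j\,\mathbb E\Lambda_j^2 .$$
Each of the events $\{Z>\frac12e^{-H}b_j\Lambda_j\}$ and $\{\Lambda_j<1/2\}$ thus carries at most a quarter of $\mathbb E\Lambda_j^2$. By the Cauchy–Schwarz inequality, with probability at least $\frac14(9/105)^\ell$ neither occurs.

In that case $\sum_ib_i\Lambda_i\ge e^{-O(T)}$. Moreover, the weighted mean $\sum_i b_i\Lambda_i\mu_i/\sum_i b_i\Lambda_i$ satisfies the claimed bound with $re^{-H}/2$ in place of $re^{-H}$.

This weighted mean equals $z+\rho\Gamma_1/\Gamma_0$, where $\Gamma=(\Gamma_0,\Gamma_1)$ is the vector in Proposition 2 with $f(x)=f_0(x)S(x/10r)^\ell$ and $\kappa=\rho/r$. That proposition applies because $\ell\rho/r=O(T)$. Return $z'=z+\rho\widehat\Gamma_1/\widehat\Gamma_0$. We have $re^{-H}/\rho\ge e^{-O(T)}$. So for large $\alpha$, Markov's inequality makes the added error at most $re^{-H}/2$, except with probability $\frac18(9/105)^\ell$. $\square$

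**Proposition 5.** *Let $h\ge2$, $0<\Delta\le\sqrt h$ and $T=\log K+h^2/\Delta^2$. At cost $e^{O(T)}$, and with failure probability $O(e^{-T})$, one can compute a $\rho$-cover with $\rho=O(\sqrt T)$ and a list of candidates such that every exposed mean is within $\Delta$ of a candidate. If no other mean is within $\Delta$ of it, the distance is at most $\Delta e^{-2h}$.*

*Proof.* A batch of $\lceil4KT\rceil$ samples contains every component, and forms a $(\sqrt K+\sqrt{8T})$-cover, except with probability $2e^{-3T}$.

Given a $\rho$-cover, apply Proposition 4 with $r=\rho$, $f_0=1$ and $H=T+1$, repeating it $\lceil4Te^{CH}\rceil$ times from each point of the cover. This gives at most $e^{C_2T}$ points, for an absolute constant $C_2$, including one within $\rho/2$ of each mean. Draw a new batch, and keep only the nearest of these points to each sample. By Lemma 2, the result is a cover of radius $\rho/2+2\sqrt{2(C_2+4)T}$. The round fails with probability $O(e^{-3T})$. After $O(T)$ rounds we have a $\rho$-cover with $\rho=C\sqrt T$.

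Fix this cover. From each of its points, apply Proposition 4 repeatedly, using each output as the next center. At step $t=0,1,\dots$ use
$$r_t=2^{-t}\rho,\qquad H_t=2h+5r_t^2+2,\qquad f_0=V,$$
and stop after the first step with $r_t\le\Delta$.

Since $r_t\ge\Delta/2$, we have $H_t\rho/r_t=O(T)$. Summing a geometric series gives $\sum_tH_t=O(T)$. By (1) and (3), the hypotheses of Proposition 4 hold at step $t$ for any exposed mean within $r_t$ of the current center. A chain that starts within $\rho$ of an exposed mean therefore ends with the stated accuracy with probability $e^{-O(T)}$. Run $e^{O(T)}$ chains from each starting point and list their outputs. $\square$

*Proof of Theorems 3 and 4.* It is enough to obtain excess risk $O(\epsilon)$. Apply Proposition 1 with accuracy $\epsilon$ for Theorem 3, and with accuracy $\min(\epsilon,\lambda/2)$ for Theorem 4. In the second case the projected means remain $\lambda/2$ apart. Let $h=2\log(1/\epsilon)$, and choose
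$$\begin{aligned}\text{Theorem 3:}&\quad r=\eta=\epsilon,\quad\Delta=\epsilon/(5\sqrt h);\\ \text{Theorem 4:}&\quad r=\Delta=\min(\lambda/4,\sqrt h),\quad\eta=r\epsilon^2.\end{aligned}$$
In both cases $\eta\le\epsilon$, and the cost $e^{O(T)}$ of Proposition 5 is within the stated bound.

*Testing the candidates.* For each candidate $z$, let
$$Y(z)=\sum_ia_if(\|x_i\|),\qquad f(x)=(1-x^2/\eta^2)\,S(x/r)^{\lceil6h+2\rceil}\,V(x).$$
The function $f$ is admissible. By Proposition 2, Markov's inequality and a union bound, we can compute numbers $\widehat w(z)\in[Y(z)-2\epsilon/K,\,Y(z)]$ for all candidates, with failure probability $e^{-T}\le\epsilon$. The signs of $f$ show that $Y(z)$ is at most the total weight of the means at distance less than $\eta$ from $z$.

Now let $z$ be the candidate that Proposition 5 provides for an exposed $j$. No mean has distance from $z$ strictly between $\eta$ and $r$. For $x\ge r$, (2) gives $|f(x)|\le e^{-4h-1}V(x)$. So by (3), the negative terms of $Y(z)$ total at most $e^{-h}w_j$ in absolute value. Bounding the $j$th term by (1), (2) and (3),
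$$Y(z)\ge w_j\big(1-2e^{-h}-11h\|x_j\|^2/\eta^2\big).$$
This gives $\widehat w(z)>0$ in Theorem 3, and $\widehat w(z)\ge(1-3\epsilon)w_j$ in Theorem 4.

*The clustering.* Go through the candidates with $\widehat w>0$ in decreasing order of $\widehat w$. Keep each one that is more than $2\eta$ from those already kept. In Theorem 3, reset the kept values of $\widehat w$ to $1/k$. In both cases:

1. The kept points $z$ are within $\eta$ of distinct means $\mu_{j(z)}$, and $\widehat w(z)\le w_{j(z)}$.
2. Each exposed mean $\mu_j$ is within $3\eta$ of a kept point $z_j$ with $\widehat w(z_j)\ge(1-3\epsilon)w_j$.

Let $\widehat F_n(x)$ be the kept point that maximizes $\widehat w(z)\phi_z(x)$. Matching $z$ with $j(z)$, the first property gives
$$A_\theta(\widehat F_n)\ge\int\max_z\widehat w(z)\phi_z-\eta .$$
Lemma 1 and the second property give
$$A^*_\theta\le2\epsilon+\int\max_z\widehat w(z)\phi_z+\sum_{j\text{ exposed}}\int\big(w_j\phi_{\mu_j}-\widehat w(z_j)\phi_{z_j}\big)_+\le\int\max_z\widehat w(z)\phi_z+5\epsilon+3\eta .$$
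So the excess risk is at most $9\epsilon$. The projection and the failure events add $O(\epsilon)$. $\square$

## 6 Conclusion

For equal-weight spherical mixtures, unlabeled data suffice to match the oracle to any fixed accuracy in polynomial time, wherever the means lie. The $\sqrt{\log k}$ threshold restricts the estimation of all the means, but it does not restrict clustering. The price of having no separation appears in the dependence on the accuracy, which Theorems 1 and 2 determine up to iterated logarithms.

Three questions remain. We do not know whether a polynomial-time estimator attains the rate $(\log n)^{-3/2}$. Our polynomials in $k$ have large degree, and the best degree is unknown. Finally, noise splitting relies on a known common covariance, so unknown covariances will need a different argument.

## Appendix A. Screening and projection

*Proof of Proposition 1.* Let $t=\log(Cd/\eta)$, and use two batches of size $m=\lceil CK^4s^2t/\eta^4\rceil$. Condition on the labels. By a Chernoff bound, we may assume that each component appears at least $m/(2K)$ times in each batch.

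In the first batch, the centered sum of squares of feature $a$ is a noncentral $\chi^2_{m-1}$ variable. Its noncentrality $\gamma_a$ is zero if the feature is irrelevant. For any feature and all $i,j$,
$$\gamma_a\ge\frac m{4K}\,(\mu_i(a)-\mu_j(a))^2 .$$
Such a variable is within $2\sqrt{(m+2\gamma_a)t}+2t$ of its mean $m-1+\gamma_a$, except with probability $2e^{-t}$ (Birgé, 2001, Lemma 8.1).

As in Azizyan et al. (2013), keep the features of large variance, here those whose sum of squares exceeds $m+4\sqrt{mt}$. Then only relevant features are kept, and every dropped feature has $\gamma_a\le C\sqrt{mt}$. The dropped part of $\mu_i-\mu_j$ has squared norm at most $CKs\sqrt{t/m}\le\eta^2/2$.

If at most $K$ features are kept, we are done. Otherwise write the second batch, restricted to these features, as $X=M+\Xi$, where the rows of $M$ are means and $\Xi$ is standard normal. Define three orthogonal projections:

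- $P$, onto the top $K$ right singular vectors of $X$;
- $P_*$, onto a $K$-dimensional space containing the means;
- $P_0$, onto the span of the $k$ label indicators in $\mathbb R^m$.

Expanding $\|X(I-P)\|_F^2\le\|X(I-P_*)\|_F^2$ shows that $y=\|M(I-P)\|_F$ satisfies
$$y^2\le2y\|P_0\Xi\|_F+2K\|\Xi^T\Xi-mI\|.$$
Standard Gaussian bounds give $\|P_0\Xi\|_F^2\le C(Ks+t)$ and $\|\Xi^T\Xi-mI\|\le C\sqrt{m(s+t)}$, except with probability $3e^{-t}$. Hence each restricted mean satisfies
$$\|(I-P)\mu_j\|^2\le2Ky^2/m\le CK^2\sqrt{(s+t)/m}\le\eta^2/8 .$$
Taking the rows of $\Pi$ to be an orthonormal basis of the range of $P$ proves the first claim.

For the second claim, move each mean by at most $\eta$ so that all the means agree on the kernel of $\Pi$. This changes the oracle accuracy by at most $\eta$ and leaves the projected mixture unchanged. After the move, the oracle depends only on $\Pi X$. $\square$

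## Appendix B. Estimating localized sums

*Proof of Proposition 2.* Constants in $O(\cdot)$ may depend on $\alpha$.

**Reduction to a polynomial.** By Bernstein's inequality for entire functions, the $m$th derivative of $y\mapsto f(\rho y)$ is at most $e^{\alpha T}(\alpha T)^m$ in absolute value on the real line. Replace this function by its Taylor polynomial of degree less than $N$, where $N\ge\max(T,4\ell+2)$. By (1), the expected change in $\Gamma$ is at most
$$e^{\alpha T}\frac{(\alpha T)^N}{N!}\,\kappa^{2\ell}\sum_ja_j\|u_j\|^{N+2\ell+1}\le e^{3\alpha T}\big\{C\alpha(T/N)^{1/4}\big\}^N.$$
This is at most $e^{-\alpha T}/2$ for some $N=O(T)$, which we now fix.

The Taylor polynomial is even, and $\|x_j\|^2/\rho^2=\|u_j\|^2-1$. It is therefore a polynomial in $\|u_j\|^2$, whose coefficients have absolute sum at most $e^{3\alpha T}$. Let $G=g_1\otimes\dots\otimes g_\ell$. It suffices to estimate
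$$\sum_ja_j\|u_j\|^{2p}\,\langle G,u_j^{\otimes\ell}\rangle^2\,u_j,\qquad 0\le p\le N,\tag{9}$$
to any prescribed expected accuracy $e^{-O(T)}$.

**Independent copies.** Given a sample $X$, draw independent vectors $\xi\sim\mathcal N(0,I)$ and $\xi_1,\dots,\xi_{4N}\sim\mathcal N(0,8NI)$. Let $\bar\xi$ be the average of the $\xi_i$, and set
$$\chi=1\{\|\mathrm{nn}(X+\xi)-z\|\le8\rho\},\qquad Y_i=\big(1,\ (X-\xi+\xi_i-\bar\xi-z)/\rho\big).$$
Given that $X$ comes from component $j$, the Gaussian vectors $X+\xi,Y_1,\dots,Y_{4N}$ are uncorrelated, and hence independent. Under the same conditioning,
$$\mathbb E\chi=W(\mu_j),\qquad\mathbb EY_i=u_j,\qquad\mathbb EY_iY_i^T\preceq(\|u_j\|^2+8N/\rho^2)I.$$
So for $p\le N$ and any matrix $\Phi$ with at most $K(K+1)$ orthonormal rows,
$$\mathbb E\big[\|\Phi(Y_1\otimes\dots\otimes Y_p)\|^2\mid j\big]\le e^{O(T)}\|u_j\|^{2p}.\tag{10}$$

**Compressing the tensors.** We construct matrices $\Psi_p$, each with at most $K$ orthonormal rows, starting from $\Psi_0=1$. Put $\Phi_p=\Psi_{p-1}\otimes I$ and
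$$M_p=\sum_ja_j(\Phi_pu_j^{\otimes p})(\Phi_pu_j^{\otimes p})^T.$$
This matrix is positive semidefinite and has rank at most $K$. The statistic
$$\chi\,\Phi_p(Y_1\otimes\dots\otimes Y_p)\,\{\Phi_p(Y_{p+1}\otimes\dots\otimes Y_{2p})\}^T$$
is unbiased for it, and has second moment $e^{O(T)}$ by (10) and (1). Its symmetrized average $\widehat M_p$ over $m$ fresh samples thus satisfies $\mathbb E\|\widehat M_p-M_p\|\le e^{O(T)}m^{-1/2}$.

Let the rows of $E_p$ be the top $K$ eigenvectors of $\widehat M_p$, or all of them if there are fewer. Set $\Psi_p=E_p\Phi_p$. The recursion applies $\Psi_p$ to a product of $p$ vectors in polynomial time, so no large tensor is ever formed.

By Weyl's inequality, the compression of $M_p$ to the discarded subspace has norm at most $2\|\widehat M_p-M_p\|$. Its rank is at most $K$, so its trace is at most $2K\|\widehat M_p-M_p\|$. Define
$$e_p(j)=1-\frac{\|\Psi_pu_j^{\otimes p}\|^2}{\|u_j\|^{2p}}=e_{p-1}(j)+\frac{\|\Phi_pu_j^{\otimes p}\|^2-\|\Psi_pu_j^{\otimes p}\|^2}{\|u_j\|^{2p}}.$$
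These numbers lie in $[0,1]$ and are nondecreasing in $p$. Since $\|u_j\|\ge1$, the trace bound gives
$$\mathbb E\sum_ja_je_N(j)\le e^{O(T)}m^{-1/2}.$$

**The estimate.** Replace (9) by
$$\sum_ja_j\|\Psi_pu_j^{\otimes p}\|^2\,\langle\Psi_\ell G,\Psi_\ell u_j^{\otimes\ell}\rangle^2\,u_j.\tag{11}$$
The tensor $G$ is independent of $\Psi_\ell$, and $\mathbb EGG^T\preceq\kappa^{2\ell}I$. Factoring a difference of squares gives
$$\mathbb E_G\big|\langle G,u_j^{\otimes\ell}\rangle^2-\langle\Psi_\ell G,\Psi_\ell u_j^{\otimes\ell}\rangle^2\big|\le2\kappa^{2\ell}\|u_j\|^{2\ell}\sqrt{e_N(j)}.$$
By (1) and the Cauchy–Schwarz inequality, the expected distance between (9) and (11) is therefore at most
$$3\kappa^{2\ell}\,\mathbb E\sum_ja_j\|u_j\|^{4N}\sqrt{e_N(j)}\le e^{O(T)}m^{-1/4}.$$

Finally, the summand of (11) is multilinear in its $2p+2\ell+1\le4N$ occurrences of $u_j$. Replacing these by distinct $Y_i$, and $a_j$ by $\chi$, gives an unbiased estimate of (11) from one sample. By (10) and (1), its second moment given $G$ is at most $e^{O(T)}\|\Psi_\ell G\|^4$. Also $\mathbb E\|\Psi_\ell G\|^2\le K\kappa^{2\ell}$. The average over $m$ fresh samples thus has expected error at most $e^{O(T)}m^{-1/2}$. Taking $m=e^{O(T)}$ large enough completes the proof. $\square$
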